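# Optimal Moment Functions and the Limits of Worst-Case Large-Deviation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Since the work of A. A. Markov, worst-case probability bounds have usually been built from power moments. Pandit and Meyn extended the large-deviations theory to arbitrary constraint functions $f_1,\dots,f_n$, and left open how these should be selected. This paper determines how much can be gained from that freedom.

An i.i.d. process on $[0,1]$ is considered. The $n$ functions are chosen without knowledge of the marginal distribution, and their means are then known exactly. The worst-case Chernoff threshold at exponent $\beta$ is compared with the true one. For $n\ge2$, the least excess that can be guaranteed for all marginals is, up to absolute constants,
$$\frac{\min(\beta,n^2)}{n^4}.$$
The lower bound holds for every choice of functions. A single explicit family has excess $O(\beta/n^4)$ for all $\beta$. For power moments and $\beta\le 2n$, the excess is of order $\beta/n$.

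The corresponding problem for the log moment-generating function on $[0,T]$ is solved with the sharp constant. When $n\to\infty$ and $T/n^2\to a\in(0,\infty)$, the optimal error converges to the logarithm of a ratio of theta constants.

## 1 Introduction & Background

Let $X_1,X_2,\dots$ be i.i.d. on $[0,1]$ with marginal distribution $\pi$, and let $S_N=N^{-1}\sum_{j\le N}X_j$. Write $\langle\pi,g\rangle$ for the mean of $g$ under $\pi$, and set
$$M_\pi(\theta):=\log\langle\pi,e^{\theta x}\rangle,\qquad I_\pi(r):=\sup_{\theta\ge0}\{\theta r-M_\pi(\theta)\}.$$
The *Chernoff threshold* at exponent $\beta>0$ is the inverse of the rate-function,
$$r_\pi(\beta):=\inf_{\theta>0}\frac{M_\pi(\theta)+\beta}{\theta}\in[0,1]. \tag{1}$$
By Chernoff's bound and Cramér's theorem, it is the smallest $r$ such that $\mathsf P\{S_N>r\}\le e^{-N\beta}$ for every $N$.

Suppose that only the means of $n$ bounded Borel functions $f=(f_1,\dots,f_n)$ are available. Then $\pi$ cannot be distinguished from the other members of its moment class,
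$$\mathbb P_f(\pi):=\{\pi':\langle\pi',f_i\rangle=\langle\pi,f_i\rangle,\ i=1,\dots,n\}.$$
The best threshold that can be certified is the supremum of $r_{\pi'}(\beta)$ over this class. For continuous $f$ and an interior moment vector, Pandit and Meyn [1] identify this supremum with a supporting hyperplane of a divergence set, and characterize the extremal distributions.

Their bound is optimal once $f$ is fixed, so any improvement in the threshold must come from the choice of $f$. They compare polynomials with indicator functions numerically, find that neither is always better, and list the selection of $f$ among their open problems [1, Sections 2.1 and 3].

If $\pi$ and $\beta$ were known in advance, a single function $e^{\theta x}$ would give any desired accuracy. We therefore require $f$ to be chosen first, and measure its quality by the *excess*
$$\mathcal R(f,\beta):=\sup_\pi\ \sup_{\pi'\in\mathbb P_f(\pi)}\{r_{\pi'}(\beta)-r_\pi(\beta)\}. \tag{2}$$
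The analogous quantity for the worst-case log moment-generating function is
$$\mathcal E(f,T):=\sup_\pi\ \sup_{\pi'\in\mathbb P_f(\pi)}\ \max_{0\le\theta\le T}\{M_{\pi'}(\theta)-M_\pi(\theta)\}. \tag{3}$$

We begin with the customary choices of $f$, which serve as a benchmark.

### 1.1 Polynomials and indicator functions

When $f_i(x)=x^i$, the worst case is attained by Markov's canonical distribution [2]. The cases $n=1,2$ lead to the inequalities of Hoeffding [3] and Bennett [4], and Light [5] gives closed-form bounds for general $n$. The following result limits all bounds of this kind, as well as those based on histograms.

**Proposition 1.1.** (Classical Constraint Functions)

(i) If $f_i(x)=x^i$ for $1\le i\le n$, with $n\ge2$, then
$$\frac{\beta}{112\,n}\le\mathcal R(f,\beta)\le\frac{15\,\beta}{n}.$$
The lower bound holds for $0<\beta\le2n$, and the upper bound for all $\beta>0$. Moreover, $\mathcal E(f,T)\ge T/4-n\log6$.

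(ii) If the $f_i$ are indicators of disjoint sets, then $\mathcal R(f,\beta)\ge1/(n+1)$ and $\mathcal E(f,T)\ge T/(n+1)$.

The threshold (1) is also known as the entropic value-at-risk [6]. In that literature it is approximated using a grid of exponential moments; see [7] and the discussion in [8]. Rounding $1/\theta$ up to a multiple of $1/(n\beta)$ in (1) gives an excess of at most $1/n$, which is again a first-order guarantee. To my knowledge, the optimization of (2) over $f$ has not been carried out before.

### 1.2 Main results

The optimal rate is of fourth order. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 1.2.** (Optimal Worst-Case Chernoff Bound)

(i) For every $n\ge1$, every $f=(f_1,\dots,f_n)$, and every $\beta>0$,
$$\mathcal R(f,\beta)\ge\frac{\min(\beta,n^2)}{144\,(n+1)^4}.$$

(ii) For every $n\ge2$ there are continuous functions $f_1,\dots,f_n$ such that
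$$\mathcal R(f,\beta)\le\frac{C\beta}{n^4}\qquad\text{for all }\beta>0.$$

(iii) For every $n\ge2$ and $\beta\ge n^2$ there are continuous functions $f_1,\dots,f_n$, depending on $\beta$, such that $\mathcal R(f,\beta)\le C/n^2$.

At a fixed exponent, accuracy $\varepsilon$ thus requires on the order of $\varepsilon^{-1/4}$ well-chosen moments, compared with $\varepsilon^{-1}$ power moments. With the functions in (ii), every member of a moment class is nearly extremal at all exponents. That is, for any $\pi^\circ\in\mathbb P_f(\pi)$,
$$\mathsf P\{S_N>r_{\pi^\circ}(\beta)+C\beta n^{-4}\}\le e^{-N\beta},\qquad N\ge1,\ \beta>0.$$

For (3) the constant can be identified. For $a>0$ define
$$A_0(a):=\sum_{k\in\mathbb Z\text{ even}}e^{-ak^2/2},\qquad A_1(a):=\sum_{k\in\mathbb Z\text{ odd}}e^{-ak^2/2},\qquad \Phi(a):=\log\frac{A_0(a)}{A_1(a)}.$$

**Theorem 1.3.** (Optimal Worst-Case Moment-Generating Function) For every $f=(f_1,\dots,f_n)$ and $T>0$,
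$$\mathcal E(f,T)\ge\Phi\big(T/(n+1)^2\big).$$
If $n\to\infty$ and $T/n^2\to a\in(0,\infty)$, then $\inf_f\mathcal E(f,T)\to\Phi(a)$. The limit is attained by equally spaced translates of $e^{-Tx^2/2}$.

For example, $\Phi(a)=\log2$ at $a\approx2.757$. For large $T$, about $0.602\sqrt T$ moments are therefore necessary and sufficient to determine the moment-generating function on $[0,T]$ within a factor of two. Polynomials and indicators require a number proportional to $T$.

Theorem 1.3 suggests the source of the exponent four. With $n$ moments, a shift of order one in $\theta$ can go undetected when $\theta$ is of order $n^2$. Such a shift changes the term $\beta/\theta$ in (1) by order $\beta/n^4$. The upper bound needs more than this, because $\pi$ may be concentrated near an unknown point and at an unknown scale. Values of $\theta$ up to order $n^4$ are then relevant.

The same rate governs admission control. Define
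$$s_\pi(c):=\inf\{s>0:sM_\pi(1/s)\le c\}.$$
In a stable queue with arrivals $X_j$ and service rate $c$, the exponential decay rate of the stationary workload tail is $1/s_\pi(c)$; see [9].

**Corollary 1.4.** (Buffer Overflow) With the functions in Theorem 1.2 (ii),
$$s_{\pi'}(c)\le s_\pi(c)+Cn^{-4}\qquad\text{for all }\pi,\ \pi'\in\mathbb P_f(\pi),\ c\in[0,1].$$
For every choice of $n$ functions there are such $\pi,\pi',c$ with
$$s_\pi(c)+\frac1{144(n+1)^4}\le s_{\pi'}(c)<\infty .$$

The last result explains why (2) compares thresholds rather than ratios of exponents.

**Proposition 1.5.** (No Relative Accuracy) For every finite family $f$, every $\beta>0$ and every $K>1$, there exist $\pi$, $\pi'\in\mathbb P_f(\pi)$ and $r$ such that $I_{\pi'}(r)=\beta$ and $I_\pi(r)\ge K\beta$.

Theorems 1.2 and 1.3 extend to averages of $h(X_j)$ on a general state space, as considered in [1], when $h$ is continuous with range $[0,1]$. For the upper bounds, use $f_i\circ h$. The lower bounds use only the values of $f$ at finitely many points, so it suffices to choose a preimage of each point.

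Several tools are borrowed.

- Testing $n$ functions against a null vector is standard in the theory of $n$-widths [10]. Lemma 2.1 combines this with total positivity [11] and the Bauer–Skeel bound on the componentwise distance to singularity (see [12]).
- Lemma 2.3 is Gaussian quasi-interpolation in the sense of Maz'ya and Schmidt [13]. The identity behind it also underlies positive features for the exponential kernel [14].
- The dyadic cells in Lemma 2.5 are those of the fast multipole method [15].

For the additive approximation of exponentials by polynomials, sharp degree bounds are due to Aggarwal and Alman [16]. The approximations needed here are multiplicative, and the subspace is free.

Section 2.1 constructs the distributions used in the lower bounds, and Section 2.2 constructs the constraint functions. The proofs are completed in Section 2.3, and Section 3 lists some open questions.

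## 2 Separation & Approximation

Let $V_f$ denote the span of $1,f_1,\dots,f_n$. Two distributions *have equal moments* if their means agree on $V_f$.

We first record some properties of $\Phi$. In this paragraph only, $\pi$ is the circle constant. Jacobi's triple product [17, Chapter 21] states that, for $0<z<1$,
$$\vartheta(\omega;z):=\sum_{k\in\mathbb Z}z^{k^2}e^{ik\omega}=\prod_{j\ge1}(1-z^{2j})(1+2z^{2j-1}\cos\omega+z^{4j-2}).$$
Hence $\vartheta$ is positive, with its maximum at $\omega=0$ and its minimum at $\omega=\pi$. In particular,
$$0<A_0-A_1\le\vartheta(\omega;e^{-a/2})\le A_0+A_1. \tag{4}$$
Poisson summation gives $\sum_je^{-2a(j-\zeta)^2}=\sqrt{\pi/(2a)}\,\vartheta(2\pi\zeta;e^{-\pi^2/(2a)})$. This sum is therefore largest at $\zeta=0$ and smallest at $\zeta=\frac12$:
$$A_1\le\sum_{j\in\mathbb Z}e^{-2a(j-\zeta)^2}\le A_0,\qquad\zeta\in\mathbb R. \tag{5}$$
The same formulas show that $\Phi$ is continuous, positive and strictly increasing, with $\Phi(a)\sim4e^{-\pi^2/(2a)}$ as $a\downarrow0$. From the definition, $\Phi(a)\sim a/2$ as $a\to\infty$. Also,
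$$A_1=2e^{-a/2}\sum_{j\ge0}e^{-2aj(j+1)}\le2e^{-a/2}A_0.$$
Consequently, for an absolute constant $C_0\ge1$,
$$\frac a2-\log2\le\Phi(a)\le\frac{C_0}{e^{1/a}-1},\qquad a>0. \tag{6}$$

### 2.1 Distributions with equal moments

Any $n+2$ distinct points carry a nonzero signed measure $w$ that annihilates $V_f$. Since $1\in V_f$, the positive and negative parts of $w$ have the same mass. After normalization they are distributions $\nu_+,\nu_-$ with equal moments. On a uniform grid, some exponential must separate them.

**Lemma 2.1.** (Separation) Let $0\le b<1$, $\theta_0\ge0$ and $T>0$, and put $a=(1-b)T/(n+1)^2$. For every $f$ there exist $\theta\in[\theta_0,\theta_0+T]$ and finitely supported distributions $\nu_\pm$ on $[b,1]$, with equal moments, such that
$$M_{\nu_+}(\theta)-M_{\nu_-}(\theta)\ge\Phi(a).$$

*Proof.* Let $m=n+1$. For $0\le i,j\le m$, put $x_j=b+(1-b)j/m$ and $\theta_i=\theta_0+iT/m$. Let $w\neq0$ be an annihilating measure on $\{x_j\}$, with weights $w_j$. Since $2ij=i^2+j^2-(i-j)^2$, there are positive numbers $p_i,q_j$ such that
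$$e^{\theta_ix_j}=p_i\,G_{ij}\,q_j,\qquad G_{ij}:=e^{-a(i-j)^2/2}.$$

The matrix $G$ is symmetric and Toeplitz, with symbol $\vartheta(\cdot\,;e^{-a/2})$. By (4), its eigenvalues lie in $[A_0-A_1,A_0+A_1]$. Its minors are positive, because they are positive multiples of generalized Vandermonde determinants. Cramer's rule then gives $|G^{-1}|=JG^{-1}J$, where $J=\operatorname{diag}((-1)^j)$ and absolute values are taken entrywise.

Put $v_j=q_jw_j$ and $\rho=(A_0-A_1)/(A_0+A_1)$. Suppose that $|Gv|<\rho\,G|v|$ in every coordinate. Then, in every coordinate,
$$|v|\le|G^{-1}|\,|Gv|<\rho\,JG^{-1}JG\,|v|.$$
Taking Euclidean norms gives $\|v\|<\rho\|G^{-1}\|\|G\|\|v\|\le\|v\|$, a contradiction.

Hence, after changing the sign of $w$ if necessary, there is an $i$ such that
$$\sum_jw_je^{\theta_ix_j}\ge\rho\sum_j|w_j|e^{\theta_ix_j}.$$
The ratio of the moment-generating functions of $\nu_+$ and $\nu_-$ at $\theta_i$ is then at least $(1+\rho)/(1-\rho)=A_0/A_1$. $\square$

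A gap at one value of $\theta$ need not affect the infimum in (1). Adding an atom at the origin allows us to place the minimizer at a prescribed value.

**Lemma 2.2.** (Dilution) Let $\nu_\pm$ be distributions on $[b,1]$ with equal moments, where $b>0$. Suppose that $0<\theta_1<\theta_2$ and
$$M_{\nu_+}(\theta_1)\ge M_{\nu_-}(\theta_2),\qquad 0<\beta\le\tfrac12b\theta_1-\log2 .$$
Then, for some $t\in(0,1)$, the distributions $\pi_\pm=(1-t)\delta_0+t\nu_\pm$ and the number $r=r_{\pi_+}(\beta)$ satisfy
$$r-r_{\pi_-}(\beta)\ge\beta\Big(\frac1{\theta_1}-\frac1{\theta_2}\Big),\qquad I_{\pi_+}(r)=\beta,\qquad I_{\pi_-}(r)\ge\frac{\theta_2}{\theta_1}\beta .$$

*Proof.* For every $t$, the distributions $\pi_\pm$ have equal moments and satisfy $M_{\pi_+}(\theta_1)\ge M_{\pi_-}(\theta_2)$.

The quantity $\theta_1M'_{\pi_+}(\theta_1)-M_{\pi_+}(\theta_1)$ is continuous in $t$ and vanishes at $t=0$. When $t\langle\nu_+,e^{\theta_1x}\rangle=1-t$, we have $M'_{\pi_+}(\theta_1)\ge b/2$ and $M_{\pi_+}(\theta_1)\le\log2$, so the quantity is at least $\beta$. Choose $t$ at which it equals $\beta$, and put $r=M'_{\pi_+}(\theta_1)$.

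By convexity, $\theta r-M_{\pi_+}(\theta)\le\beta$ for all $\theta$, with equality at $\theta_1$. Thus $I_{\pi_+}(r)=\beta$ and $r=r_{\pi_+}(\beta)$. Moreover, $M_{\pi_-}(\theta_2)\le M_{\pi_+}(\theta_1)=\theta_1r-\beta$, so that
$$r_{\pi_-}(\beta)\le\frac{\theta_1r}{\theta_2},\qquad I_{\pi_-}(r)\ge\beta+(\theta_2-\theta_1)r .$$
Finally, $M_{\pi_+}(\theta_1)\ge0$ gives $r\ge\beta/\theta_1$, and the claims follow. $\square$

### 2.2 Approximation of exponentials

The theta constants of Lemma 2.1 reappear when exponentials are approximated by Gaussians.

**Lemma 2.3.** (Gaussian Constraint Functions) Let $T>0$, let $m\ge1$ and $p\ge0$ be integers, and put $a=T/m^2$ and $\eta=e^{-2a(p+1)^2}$. For every $\theta\in[0,T]$, the span of the $m+2p+1$ functions
$$\phi_j(x)=\exp\big(-\tfrac T2(x-2j/m)^2\big),\qquad-p\le j\le m+p,$$
contains a function $g$ with
$$(1-\eta)e^{-\Phi(a)}e^{\theta x}\le g(x)\le e^{\theta x},\qquad 0\le x\le1 .$$

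*Proof.* Put $\zeta=\frac m2(x+\theta/T)\in[0,m]$. Completing the square gives
$$\sum_{j=-p}^{m+p}e^{2j\theta/m-\theta^2/(2T)}\phi_j(x)=e^{\theta x}\sum_{j=-p}^{m+p}e^{-2a(j-\zeta)^2}.$$
Compare the last sum with the full sum in (5). A term with $j>m+p$ is at most $\eta$ times the term with index $j-p-1\ge m$. A term with $j<-p$ is at most $\eta$ times the term with index $j+p+1\le0$. The omitted terms thus make up at most a fraction $\eta$ of the full sum. The truncated sum lies in $[(1-\eta)A_1,A_0]$, and division by $A_0$ completes the proof. $\square$

For $S,\tau>0$, let $d(S,\tau)$ be the least dimension of a subspace of $C[0,1]$ that contains, for each $\theta\in[0,S]$, a function $g$ with $e^{\theta x-\tau}\le g(x)\le e^{\theta x}$.

**Corollary 2.4.** With $\lambda=\log(1+1/\tau)$,
$$d(S,\tau)\le C\big(1+\lambda+\sqrt{S\lambda}\big).$$

*Proof.* Apply Lemma 2.3 with
$$a=\frac1{2C_0\lambda},\qquad m=\lceil\sqrt{S/a}\,\rceil,\qquad T=am^2\ge S,\qquad p=\lfloor\sqrt{\lambda/a}\rfloor.$$
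For $y\ge1$ we have $e^{y\lambda}-1\ge y/\tau$. Hence (6) gives $\Phi(a)\le\tau/2$. Since $\eta\le e^{-2\lambda}$, we also have $-\log(1-\eta)\le(e^{2\lambda}-1)^{-1}\le\tau/2$. $\square$

The next lemma is the main construction. It approximates $e^{\theta(x-c)}$ with a tolerance that grows with the distance to the right of $c$. The point $c$ is unknown, and separate functions for each location would be too numerous. Instead, each local function is repeated periodically with an exponential weight. The weight grows fast enough to make the copies on the left negligible, and slowly enough to make those on the right small relative to $e^{\theta(x-c)}$.

**Lemma 2.5.** (Multiscale Approximation) Fix positive numbers $\epsilon,\Lambda,T,\tau_0$, and put
$$\ell_k=2^k\Lambda/T\quad(k\ge0),\qquad\tau_k=\epsilon T^2\ell_k/4\quad(k\ge1).$$
Let $k^*$ be the largest $k\ge0$ with $\ell_k\le1$, or $0$ if there is none, and let $Q=5+2k^*$. There is a space $W_T$ of locally bounded Borel functions on $\mathbb R$, with
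$$\dim W_T\le18\sum_{k=0}^{k^*}d(T\ell_k,\tau_k),$$
that has the following property. For each $c\in[0,1]$ and $\theta\in[T,2T]$ there is $\gamma\in W_T$ such that, for $x\le1$ and $u=x-c$,
$$0\le\gamma(x)\le e^{\theta u}+Qe^{-\Lambda}\max(1,e^{\theta u}), \tag{7}$$
$$\gamma(x)\ge\exp\big(\theta u-\tau_0-\tfrac14\epsilon\theta^2\max(u,0)\big)\qquad\text{if }u\ge-\ell_0. \tag{8}$$

*Proof.* **The space.** Fix $k\le k^*$. Rescale a space attaining $d(T\ell_k,\tau_k)$ to $[0,\ell_k)$, multiply its elements by $e^{Tx}$, and extend them by zero. Call the result $U_k$. For each $\theta\in[T,2T]$, it contains a function lying between $e^{\theta x-\tau_k}$ and $e^{\theta x}$ on $[0,\ell_k)$.

For $\phi\in U_k$ and $j\in\mathbb Z$, define
$$\phi^{[j]}(x):=\sum_{i\in\mathbb Z}e^{9iT\ell_k}\,\phi\big(x-(j+18i)\ell_k\big).$$
The terms have disjoint supports. Since $\phi^{[j+18]}$ is a constant multiple of $\phi^{[j]}$, these functions span a space of dimension at most $18\dim U_k$. Let $W_T$ be the sum of these spaces over $0\le k\le k^*$. It does not depend on $c$ or $\theta$.

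**The cells.** Call $[j\ell_k,(j+1)\ell_k)$ a cell of level $k$. Let $y_k$ be the least multiple of $\ell_k$ that is at least $c+\ell_k$. Then
$$c+\ell_k\le y_k<c+2\ell_k\le y_{k+1}<c+4\ell_k.$$
Partition $[y_0-3\ell_0,y_1)$ into at most five cells of level $0$. For $1\le k\le k^*$, partition $[y_k,y_{k+1})$ into at most two cells of level $k$.

This gives at most $Q$ disjoint cells. They cover $[c-\ell_0,1]$, because $\ell_{k^*+1}>1$. On a chosen cell of level $k$ we have $u<4\ell_k$. If $k\ge1$ we also have $u\ge\ell_k$, and hence $\tau_k\le\epsilon\theta^2u/4$.

**The approximation.** For each chosen cell $B=[j\ell_k,(j+1)\ell_k)$, select $\phi\in U_k$ so that $\gamma_B:=\phi^{[j]}$ lies between $e^{\theta u-\tau_k}$ and $e^{\theta u}$ on $B$. Then $\gamma_B\ge0$ everywhere.

Outside $B$, the function $\gamma_B$ vanishes except at points $x=x'+18i\ell_k$ with $x'\in B$ and $i\neq0$. At such a point, $\gamma_B(x)\le e^{9iT\ell_k}e^{\theta(x'-c)}$. Since $T\le\theta\le2T$ and $T\ell_k\ge\Lambda$,
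$$\gamma_B(x)\le\begin{cases}e^{(9T-18\theta)i\ell_k}\,e^{\theta u}\le e^{-\Lambda}e^{\theta u},&i\ge1,\\[2pt] e^{-9T\ell_k}\,e^{8T\ell_k}\le e^{-\Lambda},&i\le-1.\end{cases}$$
The sum $\gamma=\sum_B\gamma_B$ therefore satisfies (7) and (8). $\square$

To pass from approximation to thresholds, define
$$E_s(u):=s(e^{u/s}-1),\qquad s>0.$$
These functions all have value $0$ and slope $1$ at the origin. They are non-increasing in $s$, since
$$-\partial_sE_s(u)=\int_0^{u/s}te^t\,dt\ge\tfrac14\min(u^2/s^2,1).$$
Indeed, $\int_0^zte^t\,dt=z^2\int_0^1ve^{zv}dv\ge(1-2/e)z^2$ for $z\ge-1$, and the integral only increases as $z$ decreases below $-1$.

If $s\ge2\epsilon$ then $s+\epsilon\le3s/2$. Integrating in $s$ gives, for $|u|\le1$,
$$\min\{E_{s-\epsilon}(u)-E_s(u),\ E_s(u)-E_{s+\epsilon}(u)\}\ge\frac{\epsilon u^2}{9\max(1,s)^2}. \tag{9}$$

**Lemma 2.6.** (Comparison) Let $\epsilon>0$. Suppose that for each $s\ge2\epsilon$ and $c\in[0,1]$ there is $g\in V_f$ with
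$$E_{s+\epsilon}(x-c)\le g(x)\le E_{s-\epsilon}(x-c),\qquad0\le x\le1. \tag{10}$$
Then, whenever $\pi$ and $\pi'$ have equal moments,
$$(s+3\epsilon)M_{\pi'}\Big(\frac1{s+3\epsilon}\Big)\le sM_\pi\Big(\frac1s\Big),\qquad s>0. \tag{11}$$
Consequently $\mathcal R(f,\beta)\le3\epsilon\beta$ for every $\beta>0$.

*Proof.* Fix $s>0$ and let $c=sM_\pi(1/s)\in[0,1]$, so that $\langle\pi,E_s(\cdot-c)\rangle=0$. Applying (10) at $s+2\epsilon$ gives $g\in V_f$ with $E_{s+3\epsilon}(\cdot-c)\le g\le E_s(\cdot-c)$. Therefore
$$\langle\pi',E_{s+3\epsilon}(\cdot-c)\rangle\le\langle\pi',g\rangle=\langle\pi,g\rangle\le0,$$
which is (11). By (1), $r_{\pi'}(\beta)\le sM_\pi(1/s)+\beta s+3\epsilon\beta$. Now take the infimum over $s$. $\square$

For large $s$, polynomials are adequate.

**Lemma 2.7.** Let $s\ge2\epsilon$, $c\in[0,1]$ and $p\ge2$. The Taylor polynomial of degree $p$ of $E_s(x-c)$ at $c$ satisfies (10), provided that
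$$\sum_{k>p}\frac{\max(1,1/s)^k}{k!}\le\frac\epsilon9 .$$

*Proof.* For $|u|\le1$, the Taylor remainder is at most $u^2\sum_{k>p}s^{1-k}/k!$ in absolute value. For $k\ge3$ we have $s^{1-k}\le\max(1,1/s)^k/\max(1,s)^2$. The result follows from (9). $\square$

### 2.3 Proofs of the main results

#### Proof of Proposition 1.1

*Part (i), upper bound.* Take $\epsilon=5/n$, so that $1/s\le n/10$ whenever $s\ge2\epsilon$. Consider the sum in Lemma 2.7 with $p=n$. For $2\le n\le10$ it is at most $1/(n\cdot n!)$. For $n>10$ it is at most $\sum_{k>n}(e/10)^k\le2^{-n}$. In both cases it is at most $1/(2n)\le\epsilon/9$. Lemma 2.6 gives $\mathcal R(f,\beta)\le15\beta/n$.

*Part (i), lower bounds.* Let $x_0,\dots,x_n$ be the extremal points of the Chebyshev polynomial of degree $n$, transplanted to $[\frac12,\frac34]$. Let $L_j$ be the associated Lagrange basis. The measure
$$w=\delta_1-\sum_jL_j(1)\delta_{x_j}$$
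annihilates $V_f$. The signs of $L_j(1)$ alternate, so $\sum_j|L_j(1)|$ equals the value of the standard Chebyshev polynomial at $3$. This is at most $6^n$.

If $Z$ is the mass of the positive part of $w$, it follows that
$$M_{\nu_+}(\theta)\ge\theta-\log Z,\qquad M_{\nu_-}(\theta)\le\tfrac34\theta+n\log6-\log Z,\qquad\theta\ge0 .$$
Taking $\theta=T$ proves the bound on $\mathcal E$. These inequalities also give $M_{\nu_+}(14n)\ge M_{\nu_-}(16n)$. Lemma 2.2 with $b=\frac12$ applies for $\beta\le2n$, and yields $\mathcal R(f,\beta)\ge\beta/(112n)$.

*Part (ii).* The vector $f(x)$ takes at most $n+1$ values. It therefore agrees at two of the points $j/(n+1)$, $0\le j\le n+1$. The point masses at these two points have equal moments. Since $r_{\delta_x}(\beta)=x$ and $M_{\delta_x}(\theta)=\theta x$, both bounds follow. $\square$

#### Proof of Theorem 1.2

*Proof of (i).* Let $m=n+1$ and $\alpha=\max(1,\beta/n^2)$. Apply Lemma 2.1 with $b=\frac12$, $\theta_0=4\alpha m^2$ and $T=8\alpha m^2$. Then $a=4\alpha$, and (6) gives $\Phi(a)\ge\alpha$. We obtain $\nu_\pm$ and $\theta_2\in[4\alpha m^2,12\alpha m^2]$ such that
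$$M_{\nu_+}(\theta_2)\ge M_{\nu_-}(\theta_2)+\alpha.$$

Put $\theta_1=\theta_2-\alpha$. Since $M'_{\nu_+}\le1$, we have $M_{\nu_+}(\theta_1)\ge M_{\nu_-}(\theta_2)$. Also,
$$\theta_1/4-\log2\ge\alpha(m^2-1)\ge\alpha n^2\ge\beta.$$
Lemma 2.2 now gives
$$\mathcal R(f,\beta)\ge\frac{\beta\alpha}{\theta_1\theta_2}\ge\frac{\beta}{144\,\alpha m^4}=\frac{\min(\beta,n^2)}{144\,m^4}.$$

*Proof of (ii).* Let $\epsilon=2^{-K}$, where $K\ge1$ is an integer. We construct a space $V\subset C[0,1]$ of dimension $O(\epsilon^{-1/4})$ in which (10) can always be solved.

**Step 1: Definition of $V$.** Apply Lemma 2.5 with $\Lambda=5K$ and $\tau_0=e^{-\Lambda}$, for each $T\in\{1,2,4,\dots,2^{K-1}\}$. In each case $k^*\le K$, so
$$\tau_0\le Qe^{-\Lambda}\le(2K+5)e^{-5K}\le\epsilon^2/4. \tag{12}$$
Let $p\ge2$ be the least integer with $p!\ge9/\epsilon$, and note that $p=O(K)$. Let $V$ be spanned by the polynomials of degree at most $p$, together with the functions
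$$x\mapsto\int_0^x(x-y)\gamma(y)\,dy,\qquad\gamma\in W_T,\quad T\in\{1,2,\dots,2^{K-1}\}.$$

**Step 2: Verification of (10).** For $s\ge1$, use Lemma 2.7. For $2\epsilon\le s<1$, put $\theta=1/s$ and choose $T$ from the list with $\theta\in[T,2T]$. With $\gamma$ from Lemma 2.5 and $u=x-c$, set
$$g(x):=u+\theta\int_c^x(x-y)\gamma(y)\,dy .$$
Then $g\in V$, $g(c)=0$, $g'(c)=1$, and $g''=\theta\gamma$ almost everywhere. This is to be compared with $E_s''(u)=\theta e^{\theta u}$.

Suppose first that $u\le0$. Then $|\gamma(x)-e^{\theta u}|\le Qe^{-\Lambda}$. The upper estimate is (7). The lower estimate follows from (8) when $u\ge-\ell_0$, and from $\gamma\ge0$ and $e^{\theta u}\le e^{-\Lambda}$ otherwise. Integrating twice, and using (12) and $\theta\le1/(2\epsilon)$, we get
$$|g(x)-E_s(u)|\le\epsilon u^2/16.$$
By (9), this implies (10) for $x\le c$.

Suppose next that $u\ge0$. By (7), (8), (12) and $\theta>1$,
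$$\Big|\log\frac{\theta\gamma(x)}{E_s''(u)}\Big|\le\frac\epsilon4(\theta+\theta^2u).$$
On the other hand, for $\sigma\in[s-\epsilon,s+\epsilon]$,
$$-\partial_\sigma\log E_\sigma''(u)=\frac1\sigma+\frac u{\sigma^2}\ge\frac49(\theta+\theta^2u).$$
Hence $E''_{s+\epsilon}(u)\le\theta\gamma(x)\le E''_{s-\epsilon}(u)$. Integrating twice from $c$ gives (10) for $x\ge c$.

**Step 3: Dimension.** We apply Corollary 2.4 to each term $d(T\ell_k,\tau_k)$. There are $O(K^2)$ pairs $(T,k)$. A term with $k=0$ is $O(K)$. For $k\ge1$ we have $\tau_k\ge\epsilon$, so $\log(1+1/\tau_k)=O(K)$. Therefore
$$\dim V\le CK^3+C\sum_T\sum_{k=1}^{k^*}\sqrt{T\ell_k\log(1+1/\tau_k)} .$$
Write $\ell=\ell_k$ and $\tau=\tau_k=\epsilon T^2\ell/4$. The summand equals
$$\Big(\frac{4\ell}\epsilon\Big)^{1/4}\tau^{1/4}\sqrt{\log(1+1/\tau)}\ \le\ C\epsilon^{-1/4}\,\ell^{1/4}\min(\tau^{1/8},\tau^{-1/4}).$$

Group the terms by the value of $\ell$. For fixed $\ell$, the values of $\tau$ are distinct members of a geometric progression with ratio $4$. The sum of $\min(\tau^{1/8},\tau^{-1/4})$ over them is at most $C$. The values of $\ell$ are at most $1$ and belong to a geometric progression with ratio $2$, so the sum of $\ell^{1/4}$ is at most $C$. Since $K^3\le C2^{K/4}$, we conclude that
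$$\dim V\le C_1\epsilon^{-1/4}$$
for an absolute constant $C_1$.

**Step 4: Conclusion.** If $n\ge2^{1/4}C_1$, take the largest $K$ with $C_12^{K/4}\le n$, and let $f_1,\dots,f_n$ span $V$. Then $\epsilon\le2C_1^4/n^4$, and Lemma 2.6 gives the result. For the finitely many remaining $n\ge2$, use power moments and $\epsilon=5/n$, as in the proof of Proposition 1.1. In all cases (11) holds with $\epsilon\le Cn^{-4}$.

*Proof of (iii).* Let $q\ge1$ be an integer with $q^2\le\beta$. We construct a space $V\subset C[0,1]$ of dimension at most $C_2q$, where $C_2\ge1$ is absolute, whose excess at $\beta$ is at most $6/q^2$. The claim then follows with $q=\lfloor n/C_2\rfloor$, or from $\mathcal R\le1$ when $n<C_2$.

Apply Lemma 2.5 with
$$\epsilon=\frac1{\beta q^2},\qquad\Lambda=\beta,\qquad T=2^j\beta,\qquad\tau_0=\frac{\epsilon T^2\ell_0}4=\frac T{4q^2},$$
for each integer $0\le j\le2\log_2q$. Here $k^*=j$, and $Qe^{-\Lambda}\le(5+4\log_2q)e^{-q^2}\le2$.

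For all $k\geq0$ we have $\tau_k\ge\frac14$ and $T\ell_k/\tau_k=4q^22^{-j}$. Corollary 2.4 gives $\dim W_T\le C(j+1)q2^{-j/2}$, and the sum over $j$ is $O(q)$. Let $V$ be spanned by the continuous functions
$$\tilde\gamma(x):=\epsilon^{-1}\int_{x-\epsilon}^x\gamma(y)\,dy,$$
with $\gamma$ ranging over these spaces $W_T$.

Let $\pi,\pi'$ agree on $V$, fix $s>0$, and put $c=sM_\pi(1/s)$ and $u=x-c$. It suffices to show that
$$r_{\pi'}(\beta)\le c+\beta s+6/q^2. \tag{13}$$
Put $\theta=1/(s+\epsilon)$, so that $\epsilon\theta\le1$. If $\theta<\beta$, then $\beta s+q^{-2}>1$ and (13) is trivial. Otherwise $\theta\in[T,2T]$ for one of the chosen values of $T$, and we take $\gamma$ from Lemma 2.5.

Jensen's inequality gives $\langle\pi,e^{\theta u}\rangle\le1$, and (7) gives $0\le\tilde\gamma\le2+3e^{\theta u}$. Thus $\langle\pi',\tilde\gamma\rangle=\langle\pi,\tilde\gamma\rangle\le5$.

Let $\theta'=\theta-\epsilon\theta^2/4$. On $[0,1]$ we have
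$$e^{\theta'(u-\epsilon)}\le1+e^{\tau_0}\tilde\gamma(x).$$
This is immediate for $u\le\epsilon$, and follows from (8) for $u>\epsilon$. Taking means under $\pi'$ and using (1),
$$r_{\pi'}(\beta)\le c+\epsilon+\frac{\beta+\tau_0+\log6}{\theta'} .$$
Now $1/\theta'\le s+4\epsilon/3$, and $\theta'\ge3T/4\ge3q^2/4$. The right-hand side is therefore at most
$$c+\beta s+q^{-2}\big(1+\tfrac43+\tfrac13+\tfrac43\log6\big),$$
which proves (13). $\square$

The dependence on $\beta$ in (iii) cannot be removed. For any $f$, the grid $\{j/(n+1)\}$ carries two distributions with equal moments and disjoint supports. As $\beta\to\infty$, each threshold tends to the largest point of the support. Hence $\liminf_{\beta\to\infty}\mathcal R(f,\beta)\ge1/(n+1)$.

#### Proof of Theorem 1.3

The lower bound is Lemma 2.1 with $b=\theta_0=0$.

For the upper bound, let $n$ be large, and use the functions of Lemma 2.3 with $p=\lfloor\sqrt n\rfloor$ and $m=n-2p-1$. If $\pi,\pi'$ have equal moments and $\theta\in[0,T]$, then
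$$(1-\eta)e^{-\Phi(T/m^2)}\langle\pi',e^{\theta x}\rangle\le\langle\pi',g\rangle=\langle\pi,g\rangle\le\langle\pi,e^{\theta x}\rangle .$$
Hence $\mathcal E(f,T)\le\Phi(T/m^2)-\log(1-\eta)$. In the stated limit, $T/m^2\to a$ and $\eta\to0$. Continuity of $\Phi$ completes the proof. $\square$

#### Proof of Corollary 1.4

The upper bound follows from (11).

For the lower bound, take $\pi_\pm,\theta_1,\theta_2$ from the proof of Theorem 1.2 (i) with $\beta=1$, and put $c=M_{\pi_+}(\theta_1)/\theta_1$. Since $\pi_+$ is not a point mass, $M_{\pi_+}(\theta)/\theta$ is strictly increasing, and so $s_{\pi_+}(c)=1/\theta_1$. Also $M_{\pi_-}(\theta_2)\le c\theta_1\le c\theta_2$, so $s_{\pi_-}(c)\le1/\theta_2$. Finally, $1/\theta_1-1/\theta_2\ge1/(144(n+1)^4)$. $\square$

#### Proof of Proposition 1.5

Take an annihilating measure on the points $(2K)^{-j}$, $0\le j\le n+1$. Choose its sign so that the largest point $y$ of its support belongs to $\nu_+$. Then $\nu_-$ is supported in $[0,y/(2K)]$. For all sufficiently large $\theta_1$,
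$$M_{\nu_+}(\theta_1)\ge\theta_1y+\log\nu_+\{y\}\ge\theta_1y/2\ge M_{\nu_-}(K\theta_1).$$
Apply Lemma 2.2 with $b=(2K)^{-n-1}$, $\theta_2=K\theta_1$, and $\theta_1$ large. $\square$

## 3 Conclusions & Future Directions

General constraint functions allow a large improvement over Markov's power moments. At a fixed exponent, the excess in the worst-case Chernoff threshold falls from order $n^{-1}$ to order $n^{-4}$, and no choice of functions gives a smaller order. For the moment-generating function on $[0,T]$, with $T$ of order $n^2$, Gaussian constraint functions are asymptotically optimal, including the constant.

The following questions remain open.

(a) Theorem 1.2 is sharp only up to constants. Does $n^4\inf_f\mathcal R(f,\beta)/\beta$ converge, and can the limit be expressed through $\Phi$?

(b) As in [1], the moments are assumed to be known exactly. The functions in Lemma 2.5 take values of widely differing sizes, and no claim is made here about moments estimated from data. What rate is possible with inexact moments?

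(c) What is the optimal rate for vector-valued observations, when thresholds are required in all directions at once?
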